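# Asymptotically Optimal Wafer-Scale Reduce

Claude

*Autonomous unpublished manuscript*

## Abstract

Luczynski et al. showed that their Auto-Gen Reduce on a row of wafer-scale processors is within a factor 1.4 of a lower bound. That guarantee concerns a cost estimate, and algorithms that send partial sums only toward the root. In the same setting, we prove that Auto-Gen is exactly optimal for every vector length once the row has more than $2\tau^2$ processors, where $\tau$ is the processing latency.

We then count cycles on an idealized mesh with data-independent schedules. For rows that communicate only toward the root, we give a closed formula for the optimal runtime on $P$ processors, up to $7\tau\sqrt P$ cycles. Its lower bound allows arbitrary coding, and it shows that Auto-Gen can be beaten by a constant factor. With both link directions and fixed $\tau$, reducing vectors of length $B$ to a corner of an $M\times N$ grid takes $(1+o(1))(B+M+N)$ cycles. This is asymptotically the cost of sending one vector across the grid.

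## 1 Introduction

### 1.1 Motivation

A wafer-scale processor is a large mesh of processing elements (PEs). Its routers forward a word, called a *wavelet*, at one hop per cycle. Adding a PE's value to the wavelet costs $\tau$ further cycles, with $\tau=5$ on the Cerebras CS-2 [1]. A Reduce that stops at every PE therefore has high latency. A Reduce that skips PEs needs extra link capacity to collect their values. We determine the best resolution of this conflict.

### 1.2 Limitations of the state of the art

The closest work is by Luczynski et al. [1]. They introduce a cost estimate, the Auto-Gen algorithm, and a lower bound for a row of PEs. The ratio between Auto-Gen and their bound is at most 1.4 on the sizes they evaluate.

Their result leaves the optimum open. It also bounds an estimate rather than a cycle count, and it excludes messages that travel away from the root. For an $M\times N$ grid their lower bound is $\max(B,\,B/8+M+N-1)+\tau$, and they name the remaining gap as a limitation.

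### 1.3 Key Insights and Contributions

A row has $P=n+1\ge2$ PEs with the root at one end, and vectors have length $B$. An algorithm is *rootward* if wavelets move only toward the root. It is *additive* if every wavelet carries a partial sum of one vector element. Write $z_+=\max(z,0)$. Section 3 defines both cost measures.

**(1) An exact bound in the original model.** Put

$$e(D)=\sum_{i\ge0}\Big(P-\binom{D+i}{i}\Big)_+,\qquad \Lambda=\min_{1\le D\le n}\Big(\frac{B\,e(D)}{n}+n+\tau D\Big).$$

**Theorem 1.** *Under the cost estimate of [1], every rootward additive Reduce on a row costs at least $\Lambda$, and Auto-Gen costs at most $\Lambda+(\tau\sqrt{2n}-n)_+$.*

Thus Auto-Gen is always within $\tau^2/2$ of the optimum of this class, and it attains the optimum if $P>2\tau^2$. For $\tau=5$, the ratio 1.4 becomes 1 for all $P\ge51$ and all $B$.

**(2) The rootward optimum in cycles.** Put

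$$\Psi=\begin{cases} n+\big(2-\frac1{\sqrt{\tau+1}}\big)B & \text{if } B\le n\sqrt{\tau+1},\\[3pt] 2B+(\tau+1)n-\sqrt{B^2+\tau(\tau+1)n^2} & \text{otherwise.}\end{cases}$$

**Theorem 2.** *In the cycle model, every rootward Reduce on a row takes at least $\Psi$ cycles, even with coding, multicast and unbounded router buffers. A rootward additive algorithm that uses none of these takes at most $\Psi+7\tau\sqrt n$ cycles.*

Since $\Psi\ge B+n$, the ratio of these bounds tends to 1 as $B+n\to\infty$ with $\tau$ fixed.

**(3) The unrestricted optimum in cycles, in 1D and 2D.**

**Theorem 3.** *Fix $\tau$. In the cycle model, the optimal time $T^\star$ to reduce to a corner of an $M\times N$ grid with $M\le N$ and $N\ge2$ satisfies*

$$B+M+N-2+\tau\ \le\ T^\star\ \le\ B+M+N+O\big(\sqrt{B+N}+\min(B/N,\,MN)\big).$$

The error is $O(\sqrt{B+N})$ if $M=1$ or $B\le N^2$, and it is always $O((B+N)^{2/3})$. Both new algorithms use different reduction trees for different vector elements.

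### 1.4 Limitations of the Proposed Approach

Our results are theoretical, and we have not run the algorithms on hardware. The cycle model permits any precomputed routing schedule, whereas a CS-2 router stores only a few configurations. Our algorithms need a commutative operation. Their additive error terms can be significant on small inputs, and we do not show that these terms are tight.

## 2 Background

In a Reduce, every PE holds a vector and the root must obtain the elementwise sum. We refer to four algorithms from [1].

- **Chain** pipelines the vector from neighbor to neighbor.
- **Snake** runs Chain along a Hamiltonian path of the grid.
- **Two-Phase** runs Chain inside groups of consecutive PEs and then across the groups.
- **Auto-Gen** considers the trees whose pre-order is the order of the PEs along the row. It picks the one with the lowest estimate and uses it for all $B$ elements.

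## 3 Performance Model

Throughout, $\tau\ge1$ is an integer. It equals $2T_R+1$ in the notation of [1].

**The estimate.** The estimate of [1] uses the following quantities.

| Symbol | Meaning |
|---|---|
| $E$ | energy: total number of hops of all wavelets |
| $L$ | distance: most hops along a dependency path |
| $D$ | depth: most wavelets on a dependency path |
| $C$ | contention: most wavelets that one PE sends, or receives |
| $N_{\rm link}$ | number of directed links used |

It is $\widehat T=\max(C,\ E/N_{\rm link}+L)+\tau D$. A rootward algorithm on a row has $N_{\rm link}=L=n$.

**The cycle model.** Vector entries lie in a nontrivial finite abelian group $G$, and a wavelet holds one element of $G$. Cycles are numbered from 1.

- In each cycle, a directed link carries at most one wavelet. A PE sends at most one wavelet and receives at most one.
- A wavelet sent in cycle $t$ crosses its first link in cycle $t$. After $d$ hops it arrives in cycle $t+d$, and it is *usable* from cycle $t+d+\tau$.
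- Routers may also duplicate wavelets or hold them for longer, but cannot change them.
- A PE may send any function of its input and its usable wavelets. Routes and times do not depend on the data.

The runtime is the first cycle in which the root can compute the sum from its input and its usable wavelets. Sending one vector across a row takes $B+n+\tau$ cycles, and Chain takes $B+(\tau+1)n$. Both values agree with [1]. Our algorithms never hold or duplicate wavelets in routers, and they perform one addition per arrival.

## 4 1D Reduce

### 4.1 Auto-Gen Reduce

In this subsection, PE $x$ lies at distance $x$ from the root. Let $\beta_i=\binom{D+i}{i}$. The binomial count below and the trees attaining it come from work on virtual path layouts [2, 3]. We include proofs because we also need to control contention.

**Lemma 4.** *A rootward additive Reduce of depth $D$ has energy at least $B\,e(D)$.*

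*Proof.* Fix a vector element and view its wavelets as arcs between PEs. Let $\delta(x)\le D$ be the least number of arcs on a path from $x$ to the root. For each $x\ge1$, keep one arc from $x$ to a PE with value $\delta(x)-1$.

Let $v_x\in\mathbb N^D$ count the kept arcs that cross the link from $x$ to $x-1$, sorted by the $\delta$-value of their sender. This vector is nonzero. Going from $v_x$ to $v_{x+1}$ decreases coordinate $\delta(x)$ by one and can only otherwise increase coordinate $\delta(x)+1$. The vectors therefore decrease lexicographically and are distinct.

There are $\beta_i-1$ nonzero vectors with sum at most $i$. So at least $P-\beta_i$ links carry more than $i$ arcs. Sum over $i\ge0$ and over the $B$ elements. ∎

**Lemma 5.** *Let $q=\sqrt{2n}$, $1\le D<n$ and $D\le q$. There is a pre-order tree of depth at most $D$ and energy $e(D)$ in which each PE has at most $\kappa$ children, where*

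$$\kappa n-e(D)\le q\,\big(e(D)-e(D+1)\big).$$

*Proof.* A prefix-closed set of $n$ words over $\{\mathsf d,\mathsf s\}$ describes an ordered tree. The empty word is the last child of the root, $w\mathsf d$ is the last child of $w$, and $w\mathsf s$ is the sibling just before $w$. Place the tree in pre-order. A word with $j$ letters $\mathsf d$ and $i$ letters $\mathsf s$ has depth $j+1$, and the link on its root side carries $i+1$ edges. A node with $\kappa$ children requires a word containing $\mathsf s^{\kappa-1}$.

We use only words with $j<D$. Of these, $\binom{D+i}{i+1}=\beta_{i+1}-\beta_i$ have exactly $i$ letters $\mathsf s$. Let $k\ge2$ be least with $\beta_k\ge P$. Take all words with $i<k-1$, and take $R=P-\beta_{k-1}$ words with $i=k-1$. The energy is then $e(D)$.

Exactly $\binom{D+1}2$ words with $i=k-1$ contain $\mathsf s^{k-1}$. We choose these last, and within each of the two kinds we choose shorter words first. This keeps the set prefix-closed. We can take $\kappa=k-1$ unless

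$$R\ge1+\binom{D+k-1}{k}-\binom{D+1}2,\tag{1}$$

in which case we take $\kappa=k$. By the definition of $e$,

$$\kappa n-e(D)\le\sum_{i=1}^{\kappa-1}(\beta_i-1),\qquad e(D)-e(D+1)\ge\sum_{i=1}^{\kappa-1}\min\Big(P-\beta_i,\ \frac{i\beta_i}{D+1}\Big).$$

If $D=1$, then $\kappa=n$ and the first sum is $n(n-1)/2$. The second is at least $\sum_{i=1}^{n-1}\min(n-i,i)\ge n(n-1)/4$. This suffices because $q\ge2$.

For $D\ge2$ we compare the sums termwise. We have $i\beta_i/(D+1)\ge(\beta_i-1)/D$, so it remains to show $P-\beta_i\ge(\beta_i-1)/q$. Note that $k\le q$, because $\binom{k+1}2\le\beta_{k-1}\le n$.

If $i\le k-2$, then $P-\beta_i\ge\beta_{i+1}-\beta_i=D\beta_i/(i+1)\ge\beta_i/k$. If $i=k-1$, then (1) holds and $P-\beta_i=R$. There are three cases.

- For $k=2$, we have $R\ge1\ge(\beta_1-1)/q$.
- For $k\ge3$ and $D=2$, we have $R\ge k-1\ge(\beta_{k-1}-1)/k$.
- For $k\ge3$ and $D\ge3$, we have $\binom{D+k-1}k=D\beta_{k-1}/k\ge\frac{D+2}3\binom{D+1}2$. Hence $R\ge\frac{D(D-1)}{D+2}\cdot\frac{\beta_{k-1}}k\ge\beta_{k-1}/k$. ∎

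*Proof of Theorem 1.* The lower bound follows from Lemma 4, since $e(D)=n$ for $D\ge n$.

Let $D_2\ge1$ be least with $\binom{D_2+2}2\ge P$. Then $D_2\le\sqrt{2n}$. On $[D_2,n]$, the function $e(D)=2n-D$ is linear. So the minimum defining $\Lambda$ is attained at $D=n$ or at some $D<n$ with $D\le D_2$.

In the first case, Chain costs $\Lambda$. In the second, comparing $D$ with $D+1$ gives $B(e(D)-e(D+1))/n\le\tau$. The tree of Lemma 5 then has contention at most

$$B\kappa\le B\,e(D)/n+\tau\sqrt{2n}.$$

Its estimate is thus at most $\Lambda+(\tau\sqrt{2n}-n)_+$, and Auto-Gen does at least as well. ∎

### 4.2 Sweep Reduce

We now count cycles. For the rest of Section 4, the PEs are $y=0,\dots,n$ with root $n$, and link $y$ leads from PE $y$ to PE $y+1$.

A wavelet that crosses link $y$ in cycle $t$ is on *track* $t-y$. A value usable at PE $y$ in cycle $t$ is *ready* on track $t-y$. Forwarding preserves the track, and a wavelet delivered on track $r$ is ready on track $r+\tau$. Link $y$ offers the tracks $r\ge1-y$. Each PE sends on one link and receives from one, so a schedule without holding is conflict-free if the tracks on each link are distinct.

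Let $u\in(0,B]$ be the unique solution of

$$u^2+2\tau\int_0^n(u-y)_+\,dy=B^2.\tag{2}$$

Solving (2) separately for $u\le n$ and $u\ge n$ shows that $\Psi=n+2B-u$.

The idea of Sweep is as follows. About $u$ elements start as a dense block, and the others follow at half rate. Link $y$ has $y$ spare early tracks, which lets all but about $u-y$ elements of the block skip that PE. The elements that stop are delayed, so the block moves later and absorbs the half-rate elements. Equation (2) ensures that it does not overtake the last one.

**Segments.** Choose an integer $K\ge2$ and set

$$h=\tau(K-1),\qquad b=\lceil B/h\rceil,\qquad U=\big(\lfloor(u-K)/h\rfloor-1\big)_+.$$

Segment $s$, for $0\le s<\lfloor n/K\rfloor$, consists of the links $sK+\ell$ with $0\le\ell<K$. Within it, *level* $\lambda$ means track $\lambda+\tau s+3h+1$. *Slot* $\sigma$ consists of the levels $\sigma h,\dots,\sigma h+h-1$.

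A partial sum launched by PE $sK$ at level $\lambda$ crosses the segment in one of two modes.

- In *chain mode*, it stops at every PE and crosses link $sK+\ell$ at level $\lambda+\tau\ell$. It is ready for the next segment at level $\lambda+h$.
- In *express mode*, it crosses all $K$ links at level $\lambda$. A second wavelet, its *feeder*, starts at PE $sK+1$ and stops at every PE to collect the skipped values. If the feeder ends below level $\lambda$, the combined sum is ready for the next segment at level $\lambda$.

**Choosing the modes.** Pad the vector and split it into packets $1,\dots,b$ of $h$ elements each. Packet $i$ has a slot $\sigma_i$, initially $\max(i,2i-U)$.

Form a list of *rounds* $a=U,\dots,b$, where round $a$ lists the packets $a,a-1,\dots,1$. Segment $s$ takes the next

$$m_s=(U-\lfloor sK/h\rfloor)_+$$

entries of the list. These packets use chain mode, and their slots increase by one at the end of the segment. All other packets use express mode.

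**Choosing the levels.** Let $a$ be the round of the last entry taken up to and including segment $s$, or $a=U$ if there is none. Consider element $z\in\{0,\dots,h-1\}$ of packet $i$.

1. If $i\le a+1$, launch it at level $\sigma_ih+z$. We call such packets *dense*.
2. If $i\ge a+2$, launch it at level $(\sigma_i-1)h+2z+1$. We call such packets *spread*.
3. There are at most $a+2-m_s$ express packets with $i\le a+2$. Give them distinct integers $\varphi\in[m_s-U-3,\ a-U-2]$. The feeder crosses link $sK+\ell$ at level $\varphi h+z+\tau\ell$, for $1\le\ell<K$.
4. If $i\ge a+3$ and the launch level is $\lambda$, the feeder crosses link $sK+\ell$ at level $\lambda-1-2\tau(K-1-\ell)$, for $1\le\ell<K$.

After the last segment, launch all packets as dense and use chain mode on the remaining links.

**Lemma 6.** *Sweep is a valid schedule, and $T_{\rm Sweep}\le\Psi+10h+K+\tau n/K$.*

*Proof.* *The list is long enough.* If $U=0$, no entry is taken. Otherwise $(U+1)h\le u-K$, so $hm_s\le(u-(s+1)K)_+$. Using $h\le\tau K$ and (2),

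$$\sum_sm_s\le\frac1{hK}\int_0^n(u-y)_+\,dy\le\frac{B^2-u^2}{2h^2}\le\frac{b^2-U^2}2\le\sum_{a=U}^ba.$$

*The slots stay distinct.* By induction, $\sigma_i=\max(i+a-U,\,2i-U)$ just before round $a$. A round raises packets in decreasing order, starting below a free slot. Hence the slots are strictly increasing in $i$ after every entry.

Two occurrences of a packet are more than $U$ entries apart, and each round has at least $U$ entries. Since $m_s\le U$, a segment takes distinct packets, all from rounds $a-1$ and $a$. At its start we therefore have $\sigma_1\ge a-U$. Packets $i>a$ have never been taken, so they have $\sigma_i=2i-U$.

*The data is ready.* Each mode leaves an element ready at the level given by its updated slot. Since $a$ never decreases, a packet can only change from spread to dense. That change just waits in PE memory, because $(\sigma_i-1)h+2z+1\le\sigma_ih+z$. Every feeder rises by at least $\tau$ per link and ends below its launch level.

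*There are no collisions.* The levels fall into three bands.

- The feeders of rule 3 stay below $(a-U)h$ and are distinct on each link. Their levels are at least $(m_s-U-3)h\ge-sK-3h$. Their tracks are thus at least $1-sK$, so they exist.
- Dense packets stay in $[(a-U)h,\ (2a+3-U)h)$. All chain packets shift by the same amount on each link. A chain packet in slot $\sigma$ stays within slots $\sigma$ and $\sigma+1$. Neither holds an express packet, since slots are distinct both before and after the segment.
- Spread packets and the feeders of rule 4 stay above $(2a+3-U)h$. For the feeders, this uses $2\tau(K-2)<2h$. The launch levels $2(ih+z)-(U+1)h+1$ are distinct and have the same parity. On each link, the feeders are shifted from them by one common odd amount.

*The runtime.* No slot exceeds $2b+1-U$. The final links, fewer than $K$, add at most $h$ to each track. So all sums are ready at the root by track $(2b+6-U)h+\tau n/K$. Add $n$ to convert this to a cycle, and use $bh\le B+h$ and $Uh\ge u-K-2h$. ∎

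For $n\ge50$, take $K=\lceil\sqrt{n/11}\,\rceil$. The error is at most $11h+1+\tau n/K\le2\tau\sqrt{11n}+1\le7\tau\sqrt n$. For $n\le49$, Chain takes at most $\Psi+\tau n\le\Psi+7\tau\sqrt n$ cycles. This proves the upper bound of Theorem 2.

### 4.3 Lower Bound

We follow how much information about a partial sum has crossed each link by each track. Information can avoid the delay $\tau$ at a PE only by passing it, and passing wavelets compete with the PE's own wavelets for the next link.

Consider a rootward algorithm with runtime $T$, and put $S=T-n-\tau$. Link crossings on tracks above $S$ cannot affect the result, so we delete them. Write $\mu(r)=\min(r,S)$.

Let the inputs $X_0,\dots,X_n$ be independent and uniform on $G^B$, and let $\Sigma_y=X_0+\dots+X_y$. Let $Z_y(r)$ list the wavelets on link $y$ with track at most $r$. With logarithms to base $|G|$, define the mutual information

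$$I_y(r)=I\big(\Sigma_y;Z_y(r)\big).$$

This is zero for $r\le-y$ and grows by at most 1 per track. Moreover $I_y(r)=B$ for $r\ge S$. Indeed, if we set the inputs of PEs $y+1,\dots,n$ to zero, the root computes $\Sigma_y$ from $Z_y(S)$. Taking $y=0$ gives $S\ge B$.

A wavelet on link $y$ is *fresh* if PE $y$ sent it. Otherwise it is a copy of a wavelet on link $y-1$, and we call it *passing*. Let $\pi_y(r)$ count the passing wavelets with track at most $r$.

**Lemma 7.** *For $1\le y<n$,*

$$I_y(r)+\pi_y(r)\le\mu(r)+y\qquad(r\ge0),\tag{3}$$

$$I_y(r)\le I_{y-1}(r-\tau)+\pi_y(r)-\pi_y(r-\tau)\qquad(r\in\mathbb Z).\tag{4}$$

*Proof.* Passing wavelets are functions of $X'=(X_0,\dots,X_{y-1})$, which is independent of $\Sigma_y$. So if $Y$ lists the fresh wavelets in $Z_y(r)$, then

$$I_y(r)\le I(\Sigma_y;X',Y)=I(\Sigma_y;Y\mid X').$$

This is at most the number of wavelets in $Y$. The link has $\mu(r)+y$ tracks for $Z_y(r)$, which gives (3).

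For (4), let $W$ consist of $Z_{y-1}(r-\tau)$ and the passing wavelets on link $y$ with tracks in $(r-\tau,r]$. The fresh wavelets of $Z_y(r)$ are functions of $X_y$ and $Z_{y-1}(r-\tau)$. Its passing wavelets all occur in $W$. Also $X_y$ is independent of $\Sigma_y$, and of the pair $(\Sigma_{y-1},W)$. Hence

$$I_y(r)\le I(\Sigma_y;X_y,W)=I(\Sigma_{y-1};W).$$

Each additional wavelet in $W$ adds at most 1 to $I_{y-1}(r-\tau)$. ∎

**Lemma 8.** $T\ge\Psi$.

*Proof.* Put $v=2B-S$ and $w=v-\tau$, so that $T=n+2B-w$. We must show $w\le u$, and may assume $w>0$. Note that $v\le B\le S$.

Let $A_y(r)=\sum_{r'\le r}I_y(r')$. Sum (4) over all tracks up to $r+\tau$, and use that $\pi_y$ is nondecreasing:

$$A_y(r+\tau)\le A_{y-1}(r)+\sum_{k=1}^\tau\pi_y(r+k)\le A_{y-1}(r)+\sum_{k=1}^\tau\pi_y(r+\tau+k).$$

For $r\ge0$, add $\sum_{k=1}^\tau I_y(r+\tau+k)$ and apply (3). Since $\mu(r+\tau+k)\le\mu(r+k)+\tau$, we get

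$$A_y(r+2\tau)\le A_{y-1}(r)+\tau y+\frac{\tau^2}2+\frac12\sum_{k=1}^{2\tau}\mu(r+k).$$

Define the potential

$$\Phi_y(r)=\sum_{r'=1}^r\frac{\mu(r')+v}2-A_y(r).$$

The previous inequality becomes

$$\Phi_y(r+2\tau)\ge\Phi_{y-1}(r)+\tau\,(v-\tau/2-y).\tag{5}$$

At the start of the row, $I_0(r)\le r$ for $r\ge0$, so $\Phi_0(v)\ge v(v-1)/4$.

On every link, $I_y(r)\ge(B-S+\mu(r))_+$. The differences $\frac{\mu(r)+v}2-(B-S+\mu(r))_+$ are nonnegative for $r\ge1$ and vanish for $r\ge S$. Therefore, for all $y<n$ and $r\ge0$,

$$\Phi_y(r)\le\sum_{r'=1}^S\frac{r'+v}2-\frac{B(B+1)}2=\frac{B^2}2-\frac{v(v+1)}4.$$

Apply (5) repeatedly from $\Phi_0(v)$, for as long as $y<n$ and the increment is positive. Comparing with the last bound gives

$$2\tau\sum_{y=1}^{n-1}(v-\tau/2-y)_+\le B^2-v^2.$$

Now add the identity $2\tau(v-\tau/2)=v^2-w^2$, which supplies the term $y=0$:

$$B^2-w^2\ge2\tau\sum_{y=0}^{n-1}(w+\tau/2-y)_+\ge2\tau\int_0^n(w-y)_+\,dy.$$

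The left side of (2) is increasing in $u$, so $w\le u$. ∎

This completes the proof of Theorem 2.

### 4.4 Comparison

To compare with Auto-Gen in cycles, we bound all algorithms that use a single tree.

**Lemma 9.** *If all $B$ elements are reduced along the same rootward tree, then $T\ge B+n+\tau\min\big(n,\ B/(\tau+1)\big)$.*

*Proof.* Let $Y$ be the first link crossed by two tree edges, or $Y=n$ if there is none. The data of PE 0 stops at PEs $1,\dots,Y-1$, and its last wavelet starts on track at least $B$. So $T\ge B+n+\tau Y$. This proves the claim if $Y\ge\min(n,B/(\tau+1))$.

Otherwise $Y<n$, and link $Y$ carries at least $2B$ wavelets. Then $2B\le S+Y$, and so $T\ge2B+n-Y\ge B+n+\tau B/(\tau+1)$. ∎

For $\tau=5$ and $B=6n$, a single tree needs $12n$ cycles. Sweep needs $(18-\sqrt{66})n+O(\sqrt n)\approx9.88n$.

The estimate itself is not a lower bound on cycles. For $B=\tau n$, the inequality $e(D)\ge2n-D$ gives $\Lambda\ge(2\tau+1)n$. For $\tau=5$ this is $11n$, whereas $\Psi\approx8.58n$.

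## 5 2D Reduce

We now allow both link directions. The root is in row 0 and column 0, and $n=N-1$. The case $M=1$ is a row.

### 5.1 Rotating Reduce

Feeders will now travel *away* from the root, on links that were idle. The PEs at which they join the express traffic rotate from element to element, an idea that goes back to fractional trees [5]. The main task is to find a timing without conflicts.

Let $c=\max(\tau+1,5)$, and let $K\le n-1$ be a positive multiple of $c$. Set $F=K+c-1$. Then $\gcd(c,F)=1$ and $F\ge K+4$.

**Within a row.** Every row follows the same schedule in its own local time. For element $j\in\{0,\dots,B-1\}$ and column $x$, put $w=j+n-x$. Column $x$ is a *stop* of $j$ if $1\le x\le n-1$ and $K\mid w$. Exactly one stop lies in $[1,K]$, and we call it the *exit*.

Each PE sends one wavelet for $j$. It holds the PE's own entry plus everything the PE has received for $j$ at that time.

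| Rule | Column $x$ | Write | Destination | Local time |
|---|---|---|---|---|
| (a) | $x<n$, not a stop | $w=mK+a$, $1\le a\le K$ | column $x+1$ | $mF-c(a+3)$ |
| (b) | $x=n$ | $w=mK+a$, $0\le a<K$ | stop $n-K+a$ | $mF+a$ |
| (c) | stop, $x>K$ | $w=mK$ | stop $x-K$ | $mF$ |
| (d) | exit | $w=mK$ | same column of the parent row | $mF$ |

In row 0, the exit sends along the row to the root instead. The root contributes its own entry by rule (a), so the wavelet that it receives is the final sum.

**Between rows.** Let $K'=\lceil\sqrt M\,\rceil$. Row $M-1$ and the multiples of $K'$ are *hubs*. The parent of a non-hub row $i$ is row $i+1$. The parent of a hub other than 0 is the preceding hub. Each row thus has at most one child of each kind.

Local time $t$ in row $i$ is cycle $o_i+t$. For a row $i$ at distance $d$ from its parent $i'$, set

$$o_{i'}-o_i=d+c\iota-1,\qquad \iota=2\text{ for a non-hub},\quad\iota=3\text{ for a hub}.$$

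Normalize so that $\min_io_i=c(K+3)+1$. Then nothing is sent before cycle 1.

**Lemma 10.** *Rotating Reduce is a valid schedule, and*

$$T_{\rm Rot}\le B+M+N-2+\tau+c(K+3)+\frac{(c-1)(B+n)}K+V,$$

*where $V=0$ if $M=1$, and $V=5c\lceil\sqrt M\,\rceil$ otherwise.*

*Proof.* *Correctness.* Rule (a) leads from any column to a stop or to column $n$. Rules (b) and (c) then lead to the exit. The exit has the same column and the same $m$ in every row, so rule (d) leads to row 0 and then to the root. Each entry is therefore counted once, provided that the wavelets are usable in time.

- A wavelet of rule (a) is usable by time $mF-c(a+2)$. Its receiver has $w=mK+a-1$ and sends at time $mF-c(a+2)$, $mF$ or $mF+a-1$.
- A wavelet of rule (b) or (c) arrives at time $mF+K$. Its receiver sends at time $(m+1)F\ge mF+K+\tau$.
- A vertical wavelet arrives at the parent's local time $mF+1-c\iota$, so it is usable by time $mF$.

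*Sending.* A PE with $x<n$ sends at times $mF-c\iota$ with $\iota\in\{0\}\cup[4,K+3]$. These values of $\iota$ are distinct modulo $F$, and $\gcd(c,F)=1$. The time thus determines $\iota$ and $m$, hence $j$. In column $n$, the time $mF+a$ determines $j$ as well.

*Receiving.* Every arrival in a column $x\ge1$ has a local time of the form $m'F+1-c\iota$, where

- $\iota=1$ for rules (b) and (c), because $K=F+1-c$;
- $\iota\in\{2,3\}$ for the two child rows;
- $\iota\in[4,K+3]$ for rule (a).

Again the time determines $\iota$ and $m'$, and these determine the wavelet. In column 0 only the root receives. Its arrival times $mF+x$ with $1\le x\le K$ are distinct.

*Links.* A horizontal link pointing away from column 0 has a single sender. So does each vertical link that is used: hub edges cover disjoint intervals toward row 0, and non-hub edges use the opposite direction.

On the link from column $x$ to column $x-1$, element $j$ crosses at most once. It does so at time $mF+a$, where $j+n-x=mK+a$ and $0\le a<K$. Distinct elements give distinct times.

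*Runtime.* A path from any row to row 0 has fewer than $K'$ non-hub edges, each adding $2c$ to the offset. It has at most $K'$ hub edges, of total length at most $M-1$. Hence

$$o_0\le c(K+3)+1+(M-1)+V.$$

Element $j$ reaches the root at local time $mF+x=j+n+(c-1)m$, where $j\le B-1$ and $m\le(B+n)/K$. Adding $o_0+\tau$ gives the bound. ∎

Suppose $N\ge c+2$. Let $K$ be the largest multiple of $c$ not exceeding $\min(N-2,\ c+\sqrt{B+N})$. It is at least half of this minimum, so Lemma 10 has error $O(\sqrt{B+N}+B/N)$.

Snake takes $B+(\tau+1)(MN-1)$ cycles, which is an error of $O(MN)$. This also covers $N<c+2$. The better of the two algorithms gives the upper bound of Theorem 3.

### 5.2 Lower Bound

**Lemma 11.** *Every Reduce to a corner of the grid takes at least $B+M+N-2+\tau$ cycles.*

*Proof.* Fix all inputs except that of the opposite corner. A wavelet which that PE sends after cycle $T-(M+N-2)-\tau$ cannot influence the root by cycle $T$. The result is therefore a function of at most $T-(M+N-2)-\tau$ wavelets. It must take $|G|^B$ different values. ∎

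This completes the proof of Theorem 3.

### 5.3 Discussion

The table gives proved cycle counts for a row with $\tau=5$. The last column uses Lemmas 9, 8 and 10, with $K=54$.

| Algorithms | Optimum for $B=6n$, leading term | $P=512$, $B=3072$ |
|---|---|---|
| One rootward tree, including Auto-Gen | $12n$ | at least 6138 |
| All rootward algorithms | $(18-\sqrt{66})n$ | at least 5055 |
| Both directions | $7n$ | at most 4261 |

At this size, Rotating Reduce already beats every rootward algorithm in the cycle model. On a $512\times512$ grid with the same $B$, Theorem 3 and Lemma 10 place the optimum between 4099 and 5462 cycles. Running Chain along one axis and then the other takes 12276.

The gain also appears in the estimate of [1]. On a row, Rotating Reduce has

$$C\le B+\lceil B/K\rceil,\qquad E/N_{\rm link}\le B,\qquad L\le n+K,\qquad D=O(K+n/K).$$

For fixed $\tau$, $B=\tau n$ and $K=\Theta(\sqrt n)$, its estimate is at most $(\tau+1)n+O(\sqrt n)$. Every rootward additive algorithm has estimate at least $(2\tau+1)n$. The rootward restriction thus costs a factor of at least $11/6-o(1)$ when $\tau=5$.

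## 6 Related Work

### 6.1 Reduce on Wafer-Scale Hardware

The estimate, the hardware parameters and the baseline algorithms are from [1], and our express mode is one group of their Two-Phase pattern. Rocki et al. [7] report a scalar AllReduce whose cycle count is close to the mesh diameter. WaferLLM [8] uses a multi-level tree for the AllReduce in matrix-vector products.

### 6.2 Trees and Pipelines

Gerstel, Wool and Zaks [2] established the binomial tradeoff between hops and link load on a path, and Zaks [3] surveys its tree and lattice-path encodings. Dinitz, Elkin and Solomon [4] study depth against weight for spanning trees. We claim no novelty for that tradeoff. Theorem 1 adds that contention costs almost nothing at the best depth.

Sanders and Sibeyn [5] and Sanders, Speck and Träff [6] obtain high bandwidth by letting different parts of a vector use different trees. Rotating Reduce uses this idea in a model that charges for every hop and every shared link. Sweep hands out its list in the manner of McNaughton's wrap-around rule [12].

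### 6.3 Bounds for Collectives

Yang [9] characterizes optimal bandwidth for collectives on general networks, with delays set to zero. Zhou and Sun [10] bound the AllReduce rate under coding. Emdin, Guerraoui and Paramonov [11] study broadcast completion time through cuts in a time-expanded network. Lemma 11 is a standard cut argument of that kind. On a row it gives only $B+n+\tau$, whereas Lemma 8 accumulates a loss over successive links.

## 7 Conclusion

For rootward additive algorithms under the estimate of Luczynski et al., Auto-Gen is exactly optimal once $P>2\tau^2$. In the cycle model, the rootward optimum on a row is $\Psi$ up to $7\tau\sqrt n$, and reaching it can require several trees. With both directions and fixed $\tau$, Reduce to a corner of a row or grid asymptotically costs as much as one message across it. The exact lower-order terms remain open, as does an implementation within the routing limits of current hardware.
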